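\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Id}{\mat{I}}
\newcommand{\PP}{\mat{P}}
\newcommand{\Lap}{\boldsymbol{\Delta}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Negative Weights Are Not Enough:\\ The Optimal Depth of Signed Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph diffusion built from walks of length about $m$ needs order $m$ updates when it is implemented by nonnegative averaging. Bianchi proved this depth law and showed that signed Chebyshev filters need only order $\sqrt m$ updates in spectral norm, leaving their influence profiles undetermined. We find the optimal worst-case depth at which arbitrary signed polynomial filters reproduce the influence of a reversible diffusion. For every walk dimension $w\geq2$ and every concave bound $\Phi$ on logarithmic volume growth, from polynomial to exponential, it is $\Theta(\sqrt{m\,\Phi(r_m)})$, where $r_m^w=m\,\Phi(r_m)^{w-1}$. Under volume doubling and a standard heat-kernel bound it is $\Theta(\sqrt m)$. On diffusive graphs, range $R$ therefore costs depth $R$ under the latter assumptions, $R\sqrt{\log R}$ under polynomial growth, $R^{2/(2-a)}$ under growth $\exp(r^a)$, and $R^2$ under exponential growth. In the last case negative coefficients save at most a constant factor, even when they are fitted to the graph.
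\end{abstract}

\section{Introduction}

A graph filter of depth $T$ can read inputs $T$ hops away, but most of its influence may lie much closer. Bianchi~\cite[Theorem~3]{bianchi} quantified this effect for nonnegative mixtures of random-walk steps. If a $t$-step walk travels about $t^{1/w}$ hops, such a mixture has range $O(T^{1/w})$. An ideal diffusion with walk length $m$ has range $R=\Theta(m^{1/w})$, so recovering it costs $T=\Theta(m)=\Theta(R^w)$ updates.

Learned filters usually have coefficients of both signs and fall outside that theorem. For them, \cite[Proposition~3]{bianchi} approximates restart diffusion in depth $O(\sqrt m)$, which suggests that nonnegativity is the cause of the slowdown. The guarantee is in spectral norm, however, and is explicitly not claimed for the influence profile. The distinction matters because influence is summed over nodes. An error with negligible Euclidean norm can dominate the profile when it is spread over a large ball.

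We determine the depth that signed filters need once this error is counted. Our contributions are:
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{A depth law without a sign restriction.}
We give an explicit filter that reproduces the influence of the ideal diffusion at every node. Its depth depends on the walk dimension and the volume growth. Under Gaussian or sub-Gaussian heat-kernel estimates, the cost falls from $R^w$ to $R^{w/2}$.
\item \textbf{Matching lower bounds.}
For each walk dimension and growth bound, we construct one bounded-degree weighted graph on which no polynomial improves this depth by more than a constant factor, at any large scale.
\item \textbf{A diffusive range limit for signed filters.}
On one diffusive graph, the limit $O(\sqrt T)$ on the smallest range over nodes applies to every filter whose total influence is comparable across nodes, whatever it is meant to approximate.
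\end{enumerate}

\section{From Spectral Accuracy to Accurate Influence}
\label{sec:framework}

\paragraph{Filters and realized range.}
Let $\set G$ be a connected, locally finite graph with distance $d$ and closed balls $B(v,r)$. Let $\PP$ be nonnegative and row-stochastic, with $P_{vu}=0$ when $d(v,u)>1$, and let $Z_t$ be its walk. A \emph{filter of depth $T$} is a matrix $p(\PP)$, where $p$ is any real polynomial of degree at most $T$. Following~\cite{bianchi}, the influence of $u$ on $v$ under a matrix $\mat M$ is $|M_{vu}|$, and the total influence is $A_v=\sum_u|M_{vu}|$. The \emph{distance profile} is the law of $d(v,u)$ under the weights $|M_{vu}|/A_v$. Its $q$-quantile is the \emph{realized range} $R_q(\mat M;v)$.

\paragraph{Transport and the ideal operator.}
We keep the two hypotheses of~\cite{bianchi}, writing $w$ for the walk dimension. \emph{Quantile transport} up to a horizon $h\leq\infty$ means that, for each $q\in(0,1)$ and uniformly in $v$,
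\begin{equation}
c_qt^{1/w}\leq R_q(\PP^t;v)\leq C_qt^{1/w}\qquad(t_q\leq t\leq h).
\label{eq:transport}
\end{equation}
The ideal operator is $\mat K_m=\EE[\PP^{N_m}]$, where the random length $N_m$ has \emph{characteristic scale} $m$. That is, for each $\eta>0$ there are $a_\eta,b_\eta>0$ with $\Pr(a_\eta m\leq N_m\leq b_\eta m)\geq1-\eta$ for large $m$. Examples are $\PP^m$ and restart diffusion $(1-\beta)(\Id-\beta\PP)^{-1}$ with $m=(1-\beta)^{-1}$. Asymptotic statements take $m\to\infty$ and $m/h\to0$.

\paragraph{Influence error and optimal depth.}
The norm $\norm{\mat M}_\infty=\sup_v\sum_u|M_{vu}|$ is the largest total influence at a node. It is also the largest output on inputs bounded by one. We study
\[
D_\eps(m)=\min\{\deg p:\ \norm{p(\PP)-\mat K_m}_\infty\leq\eps\}.
\]
The coefficients of $p$ may have any sign and size and may depend on the whole graph.

\paragraph{Geometry.}
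Except in Proposition~\ref{prop:cancel}, $\PP$ is reversible: $\pi(v)P_{vu}=\pi(u)P_{uv}$ for a positive measure $\pi$. This holds for the walk on any undirected weighted graph. Put $V(v,r)=\pi(B(v,r))$. We consider two kinds of geometric assumption, and attach a quantity $H_m$ to each.

A \emph{growth function} is a concave nondecreasing $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$, $\Phi(1)=1$ and $\log r=O(\Phi(r))$ as $r\to\infty$. The graph has \emph{growth $\Phi$} if
\begin{equation}
V(v,r)\leq\pi(v)\,e^{C\Phi(r)}\qquad\text{for all $v$ and all $r\geq1$}.
\label{eq:growth}
\end{equation}
Since $r/\Phi(r)$ is nondecreasing, each $m\geq1$ determines a unique $r_m\geq1$, and hence $H_m\geq1$, through
\begin{equation}
r_m^w=m\,\Phi(r_m)^{w-1},\qquad H_m=\Phi(r_m).
\label{eq:Hm}
\end{equation}
The graph has \emph{regular geometry} if, for all $v,u$, all $r\geq1$ and all $1\leq t\leq h$,
\begin{equation}
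V(v,2r)\leq C\,V(v,r),\qquad \frac{(\PP^t)_{vu}}{\pi(u)}\leq\frac{C}{V(v,t^{1/w})}.
\label{eq:regular}
\end{equation}
In this case we set $H_m=1$. Two-sided Gaussian and sub-Gaussian heat-kernel estimates, the standard settings named in~\cite{bianchi}, imply Equation~\eqref{eq:regular}.

\section{When Negative Weights Reduce Depth}
\label{sec:theory}

We first show that extra range requires cancellation, then determine how much depth cancellation can save. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Extra range requires cancellation}

\begin{proposition}[Range of a signed mixture]
\label{prop:cancel}
Assume Equation~\eqref{eq:transport} with $w\geq1$. Let $p(x)=\sum_{t=0}^Tc_tx^t$ with $1\leq T\leq h$ and $A_v>0$, and put $\chi_v=\sum_t|c_t|/A_v$. Then
\[
R_q(p(\PP);v)\leq C\,T^{1/w}\Big(\log\frac{2\chi_v}{1-q}\Big)^{1-1/w}.
\]
\end{proposition}

Nonnegative mixtures have $\chi_v=1$, which recovers the range bound of~\cite{bianchi}. To gain a power of $T$, a filter must cancel superpolynomially large terms. Whether it can do so accurately depends on the graph.

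\subsection{Volume growth determines the optimal depth}

\begin{theorem}[Optimal depth of signed filters]
\label{thm:main}
Fix $w\geq2$ and one geometric assumption: growth $\Phi$, or regular geometry.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\PP$ be reversible and satisfy this assumption and Equation~\eqref{eq:transport}. For all $\eps\in(0,1)$ and integers $1\leq t\leq m\leq h/2$, there is a polynomial $p$ with
\[
\norm{p(\PP)-\PP^t}_\infty\leq\eps,\qquad \deg p\leq C\sqrt{m\,\big(H_m+\log(1/\eps)\big)}.
\]
Both $p$ and $C$ depend on the graph only through the constants in the assumptions. Consequently, $D_\eps(m)=O(\sqrt{mH_m})$ for every fixed $\eps$.
\item There is an infinite connected graph of bounded degree, with a reversible $\PP$ and with $\pi$ bounded above and below, that satisfies the same assumptions with $h=\infty$ and has
\[
D_\eps(m)=\Omega\big(\sqrt{mH_m}\big)
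\]
for every fixed $\eps\in(0,1/2)$ and every family $N_m$ of characteristic scale $m$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\small
\caption{Optimal worst-case depth up to constant factors. The last column uses the ideal range $R=\Theta(\sqrt m)$ of a diffusive graph. Nonnegative mixtures need depth $\Theta(m)$ in every row.}
\label{tab:law}
\begin{tabular}{lll}
\toprule
Geometry & Any $w\geq2$ & $w=2$\\
\midrule
Regular geometry & $\sqrt m$ & $R$\\
Polynomial growth, $\Phi(r)=\log_2(1+r)$ & $\sqrt{m\log m}$ & $R\sqrt{\log R}$\\
Intermediate growth, $\Phi(r)=r^a$, $0<a<1$ & $m^{\frac12+\frac{a}{2(a+(1-a)w)}}$ & $R^{2/(2-a)}$\\
Exponential growth, $\Phi(r)=r$ & $m$ & $R^2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:law} lists the main cases. The filter in part~(i) splits the $t$ steps into blocks of geometrically decreasing length and truncates the Chebyshev expansion of each block separately. In the analysis, the error of one block is smoothed by the steps in the shorter blocks. This keeps it inside a ball whose volume it can afford. The Chebyshev coefficients of the filter are nonnegative and sum to at most one, so the cancellation in Proposition~\ref{prop:cancel} does not force large weights in that basis.

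The graphs in part~(ii) with growth $\Phi$ contain trees in which the walk moves slowly and is soon lost to a trap. These trees are too slow to change the walk dimension. They nevertheless force a filter of bounded influence to be bounded along a complex curve that crosses the real axis vertically at $1$. A low-degree polynomial with this property cannot fall steeply enough near $1$ to imitate $\mat K_m$.

\begin{corollary}[Recovery of the profile and the range]
\label{cor:profile}
Under the assumptions of Theorem~\ref{thm:main}(i), fix $\eps<\min\{q,1-q\}$. There is a filter of depth $O(\sqrt{mH_m})$ whose distance profile at every node is within total variation $\eps$ of that of $\mat K_m$, and
\[
R_{q-\eps}(\mat K_m;v)\leq R_q(p(\PP);v)\leq R_{q+\eps}(\mat K_m;v).
\]
For restart diffusion with regular geometry and $h=\infty$, depth $O((1-\beta)^{-1/2}\log(2/\eps))$ gives profile error at most $\eps$, uniformly in $\eps\in(0,1)$.
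\end{corollary}

The last statement supplies the profile guarantee missing from~\cite[Proposition~3]{bianchi}, at the same order of depth. The error bounds also hold for the symmetric normalization $\pi^{1/2}\PP\pi^{-1/2}$, with an extra factor $\sqrt{\sup\pi/\inf\pi}$.

\subsection{Signed filters can remain diffusive}

A filter might fail to approximate $\mat K_m$ and still attain its range. On some graphs even this is impossible in smaller depth, unless the total influence becomes very uneven.

\begin{theorem}[Diffusive range without nonnegativity]
\label{thm:range}
There is a connected graph of bounded degree with a symmetric $\PP$ that satisfies Equation~\eqref{eq:transport} with $w=2$ and $h=\infty$ and has the following property. Every filter of depth $T\geq1$ with $0<\sup_vA_v\leq\Lambda\inf_vA_v$ satisfies
\[
\min_vR_q(p(\PP);v)\leq C\Lambda^2(1-q)^{-2}\sqrt T .
\]
Hence, for fixed $\Lambda$ and $q$, retaining a fixed fraction of the range of $\mat K_m$ at every node requires $T=\Omega(m)$.
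\end{theorem}

Nonnegative mixtures have $\Lambda=1$, and a filter with influence error $\eps$ admits $\Lambda=(1+\eps)/(1-\eps)$. On this graph, the quadratic cost of range thus persists when the sign restriction is removed.

\section{Related Work}

The range framework, the transport assumption and the law for nonnegative mixtures are due to Bianchi~\cite{bianchi}. Chebyshev filters are standard in graph learning~\cite{defferrard} and in fast matrix algorithms~\cite{sv}. Yang et al.~\cite{yang} accelerate graph propagation under Euclidean and degree-normalized errors, and Ravi~\cite{ravi} relates depth on power grids to a deflated condition number. Neither criterion is the summed influence studied here. Goyal and Grand-Cl\'ement~\cite{ggc} prove a sup-norm lower bound for value iteration on a nonreversible chain, and accelerated asymptotic rates on reversible ones. Our lower bounds hold at fixed accuracy for reversible chains with prescribed transport and growth.

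The representation of $x^t$ as an average of Chebyshev polynomials comes from Carne's proof of the Varopoulos--Carne bound~\cite{carne}. For $w=2$ and growth $\Phi$, Theorem~\ref{thm:main}(i) follows from that representation and Cauchy--Schwarz, and we claim no novelty for this case. The upper bound for regular geometry with $w=2$ is close to known multiplier estimates~\cite{alexopoulos}. Our weighted estimates use the method of Davies~\cite{davies}. Equation~\eqref{eq:difference} is a time-regularity bound of the kind proved by Blunck~\cite{blunck} and Dungey~\cite{dungey}. To our knowledge, the sharp dependence on $w$ and $\Phi$, the matching constructions and Theorem~\ref{thm:range} are new.

The lower bounds use two classical tools: the ellipse of bounded eigenfunctions on a regular tree~\cite{ftn}, and growth estimates for polynomials from potential theory~\cite{ransford}. Under uniform subexponential growth, the $\ell^p$ spectrum is independent of $p$ and therefore real~\cite{bhk}. The two middle rows of Table~\ref{tab:law} thus describe an obstruction that is invisible in the spectrum of the graph itself.

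\section{Conclusions}

Walk dimension alone fixes the depth of nonnegative diffusion. For signed filters, volume growth matters as well, and the optimal depth ranges from $\sqrt m$ to $m$. Spectral accuracy is therefore insufficient evidence that an accelerated filter uses distant inputs correctly.

Our lower bounds are worst-case statements about scalar polynomial filters shared by all nodes. The examples with growth $\Phi$, and the example in Theorem~\ref{thm:range}, use edge weights that are not bounded below. We do not settle the corresponding lower bounds for unweighted graphs, or the optimal depth for $w<2$.

\appendix
\section{Theoretical Results and Proofs}
\label{app:proofs}

Sections~\ref{app:tails}--\ref{app:upper} prove the upper bounds, and Sections~\ref{app:construction}--\ref{app:range} prove the lower bounds. Positive constants $c,C$ may change between occurrences. We write $b=1-1/w$, and $\Ch_k$ for the Chebyshev polynomial of degree $k$. Norms $\norm{\cdot}_1$ and $\norm{\cdot}_2$ refer to the measure $\pi$. By the Schur test, $\norm{\mat M}_2\leq\norm{\mat M}_\infty$ whenever $\pi(v)M_{vu}=\pi(u)M_{uv}$.

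\subsection{Displacement tails and proof of Proposition~\ref{prop:cancel}}
\label{app:tails}

Equation~\eqref{eq:transport} with $q=3/4$ gives a constant $C_0\geq1$ such that
\begin{equation}
\sup_v\Pr\nolimits_v\big(d(v,Z_t)>C_0t^{1/w}\big)\leq\tfrac14\qquad(1\leq t\leq h).
\label{eq:onequantile}
\end{equation}

\begin{lemma}[Displacement tails]
\label{lem:tails}
Equation~\eqref{eq:onequantile} implies $\Pr_v(\max_{s\leq t}d(v,Z_s)\geq xt^{1/w})\leq Ce^{-cx}$ for $x\geq0$ and $1\leq t\leq h$. Moreover, there is $c_1>0$ such that, for these $t$,
\begin{equation}
\EE_ve^{\lambda d(v,Z_t)}\leq1+\frac{\lambda t^{1/w}}{4c_1}\qquad\text{whenever }0\leq\lambda t^{1/w}\leq c_1.
\label{eq:moment}
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\lceil C_0t^{1/w}\rceil$, and let $\sigma$ be the first time at distance $2r+1$ from $v$. Given $\sigma\leq t$, we have $d(Z_\sigma,Z_t)\leq r$ with probability at least $3/4$, and then $d(v,Z_t)>r$. Hence $\Pr_v(\sigma\leq t)\leq1/3$. By the strong Markov property, distance $j(2r+1)$ is reached by time $t$ with probability at most $3^{-j}$. This is the first claim. Together with $e^y-1\leq ye^y$, it bounds the expectation in Equation~\eqref{eq:moment} by $1+C\lambda t^{1/w}$ when $\lambda t^{1/w}\leq c$. Take $c_1=\min\{c,1/(4C)\}$.
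\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cancel}]
Note that $\chi_v\geq1$, and let $J=\lceil\log(2\chi_v/(1-q))\rceil$. If $J\geq T$, use $R_q\leq T$. Otherwise put $\tau=\lceil T/J\rceil$ and $\lambda=c_1\tau^{-1/w}$. Splitting $t\leq T$ into at most $J$ blocks of length at most $\tau$ gives $\EE_ve^{\lambda d(v,Z_t)}\leq(5/4)^J$. Thus $\Pr_v(d(v,Z_t)>2J/\lambda)\leq e^{-J}$. The influence beyond distance $2J/\lambda\leq CT^{1/w}J^b$ is at most $e^{-J}\sum_t|c_t|\leq(1-q)A_v$.
\end{proof}

\subsection{Smoothing confines Chebyshev polynomials}
\label{app:smoothing}

We work under the assumptions of Theorem~\ref{thm:main}(i). Fix $v$, write $d_v=d(v,\cdot)$, and let $\PP_\lambda=e^{\lambda d_v}\PP e^{-\lambda d_v}$.

\begin{lemma}[Weighted bound]
\label{lem:weighted}
For integers $k\geq0$ and $1\leq\tau\leq s\leq h/2$, and for $0\leq\lambda\leq c_1(2\tau)^{-1/w}$,
\[
\norm{\Ch_k(\PP_\lambda)\PP_\lambda^s}_2\leq\exp\big(Ck^2/s+Cs/\tau\big).
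\]
\end{lemma}

\begin{proof}
The $(x,y)$ entry of $\PP_\lambda^t-\PP^t$ is at most $(\PP^t)_{xy}(e^{\lambda d(x,y)}-1)$ in absolute value. The Schur test and Equation~\eqref{eq:moment} give
\[
\norm{\PP_\lambda^t-\PP^t}_2\leq\tfrac14\big(t/(2\tau)\big)^{1/w}\quad(t\leq2\tau),
\qquad
\norm{\PP_\lambda^t}_2\leq(5/4)^{\lceil t/(2\tau)\rceil}\quad(t\geq0).
\]
If $k>s$, the three-term recurrence gives $\norm{\Ch_k(\PP_\lambda)\PP_\lambda^s}_2\leq4^k(5/4)^s\leq e^{Ck^2/s}$. Assume from now on that $k\leq s$.

Let $\mat A=\PP_\lambda^2$ and $e_t=\frac14(t/\tau)^{1/w}$. For $t\leq\tau$, the operator $\mat A^t$ is within $e_t$ of $\PP^{2t}$, and $0\preceq\PP^{2t}\preceq\Id$. By a Neumann series, $(\Id+\mat A^t)^{-1}$ exists and is within $2e_t$ of $(\Id+\PP^{2t})^{-1}$. Therefore
\[
\norm{\mat A^t(\Id+\mat A^t)^{-1}}_2=\norm{\Id-(\Id+\mat A^t)^{-1}}_2\leq\tfrac12(1+4e_t).
\]
For $t=2^i\leq\tau$ we have the identity
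\[
(\Id-\mat A)\mat A^{t-1}=(\Id-\mat A^t)\prod_{l=0}^{i-1}\mat A^{2^l}(\Id+\mat A^{2^l})^{-1}.
\]
Its norm is at most $C/t$, because $\sum_{l<i}e_{2^l}\leq C$. Rounding a general $t$ down to a power of two yields
\begin{equation}
\norm{(\Id-\mat A)\mat A^t}_2\leq C/t\qquad(1\leq t\leq\tau).
\label{eq:difference}
\end{equation}
For $1\leq j\leq k/2$, choose $t=\min\{\tau,\lfloor s/(2j)\rfloor\}\geq1$ and write $(\Id-\mat A)^j\PP_\lambda^s=[(\Id-\mat A)\mat A^t]^j\PP_\lambda^{s-2jt}$. Then
\[
\norm{(\Id-\mat A)^j\PP_\lambda^s}_2\leq e^{Cs/\tau}\big[(C/\tau)^j+(Cj/s)^j\big].
\]
The classical expansion of $\cos k\theta$ in powers of $\sin^2\theta$ reads
\[
\Ch_k(x)=x^{\iota}\sum_{0\leq j\leq k/2}\frac{(-1)^j}{(2j)!}\Big(\prod_{l=0}^{j-1}\big(k^2-(2l+\iota)^2\big)\Big)(1-x^2)^j,
\qquad\iota=k\bmod2.
\]
The $j$th coefficient has modulus at most $k^{2j}/(2j)!$. Using $(2j)!\geq j!\,j^j$, we obtain
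\[
\norm{\Ch_k(\PP_\lambda)\PP_\lambda^s}_2\leq e^{Cs/\tau}\big(e^{Ck/\sqrt\tau}+e^{Ck^2/s}\big).
\]
Finally, $2k/\sqrt\tau\leq k^2/s+s/\tau$ and $s/\tau\geq1$.
\end{proof}

The next lemma converts this into a bound on total influence. What matters later is that its exponent is sublinear in $k^2/s$.

\begin{lemma}[Influence of a smoothed Chebyshev polynomial]
\label{lem:row}
For integers $k\geq0$ and $1\leq s\leq m\leq h/2$, and for every $H\geq H_m$,
\[
\norm{\Ch_k(\PP)\PP^{2s}}_\infty\leq\exp\big(CH^{1/w}(H+k^2/s)^{b}\big).
\]
\end{lemma}

\begin{proof}
Let $g=\PP^s\mathbf 1_v/\pi(v)$, $g_*=\max g$ and $f=\Ch_k(\PP)\PP^sg$. By reversibility, $g(u)=(\PP^s)_{vu}/\pi(u)$, and the absolute sum of row $v$ of $\Ch_k(\PP)\PP^{2s}$ is $\norm f_1$. Also $\norm f_2^2\leq\norm g_2^2\leq g_*$. For a constant $K_0\geq1$ chosen below, put
\[
J=K_0(H+k^2/s),\qquad r=s^{1/w}J^b,\qquad E=H^{1/w}J^b\leq K_0^{-1/w}J.
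\]
Constants do not depend on $K_0$ until it is fixed. We claim that
\begin{equation}
g_*V(v,xr)\leq e^{CxE}\qquad(x\geq1).
\label{eq:ballcost}
\end{equation}
Under growth $\Phi$, we have $g_*\leq1/\pi(v)$, and Equation~\eqref{eq:Hm} gives $r\leq m^{1/w}J^b=r_m(J/H_m)^b$. By concavity, $\Phi(xr)\leq xH_m(J/H_m)^b\leq xE$. Under regular geometry, $g_*V(v,xr)\leq C(xJ^b)^C$, and $1\leq J^b\leq E$. This proves Equation~\eqref{eq:ballcost}. By Cauchy--Schwarz, the ball $B(v,xr)$ contributes at most $e^{CxE}$ to $\norm f_1$.

If $J\geq s$, then $r\geq\sqrt{sJ}\geq\max\{s,k\}$ because $w\geq2$. In that case $f$ is supported in $B(v,3r)$ and we are done.

Otherwise take $\tau=\lfloor s/J\rfloor$ and $\lambda=\frac12c_1(2\tau)^{-1/w}$, so that $s/\tau\leq2J$ and $\lambda r\geq cJ$. Equation~\eqref{eq:moment} and the Markov property give
\[
\norm{e^{\lambda d_v}g}_2^2\leq g_*\,\EE_ve^{2\lambda d(v,Z_s)}\leq g_*e^{CJ}.
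\]
Lemma~\ref{lem:weighted} then gives $\norm{e^{\lambda d_v}f}_2^2\leq g_*e^{CJ}$. For $i\geq1$, the annulus $ir<d_v\leq(i+1)r$ therefore contributes at most $\exp(CiE+CJ-ciJ)$ to $\norm f_1$. Fix $K_0$ so large that $CE\leq cJ/2$. For a large constant $i_0$, the annuli with $i\geq i_0$ contribute at most one in total. The ball $B(v,i_0r)$ contributes at most $e^{Ci_0E}$, which proves the lemma.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:profile}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $t\leq3$ take $p(x)=x^t$. Otherwise let $t_j=\lfloor t/2^j\rfloor$, and let $I$ be the first index with $t_I\leq3$. Put $H=H_m+\log(1/\eps)$. For $1\leq j\leq I$ and a large constant $K$, define
\[
\ell_j=t_{j-1}-t_j,\qquad s_j=\lfloor t_j/2\rfloor\geq1,\qquad u_j=2^{1-j}t,\qquad n_j=KH2^{bj}.
\]
Then $\ell_j\leq u_j\leq8s_j$. Let $S_j$ be a sum of $\ell_j$ independent uniform signs, and let $Y_j=S_j^2/u_j$. Carne's identity is $x^{\ell_j}=\EE\,\Ch_{|S_j|}(x)$. The filter is
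\[
p(x)=x^{t_I}\prod_{j=1}^Ip_j(x),\qquad p_j(x)=\EE\big[\Ch_{|S_j|}(x)\,\mathbf 1\{Y_j\leq n_j\}\big].
\]
Its degree is at most $3+T_*$, where $T_*=\sum_j\sqrt{u_jn_j}\leq C\sqrt{KHt}$ because $b<1$. Telescoping gives
\begin{equation}
x^t-p(x)=\sum_{j=1}^I\Big(\prod_{i<j}p_i(x)\Big)\,\EE\big[\Ch_{|S_j|}(x)\,\mathbf 1\{Y_j>n_j\}\big]\,x^{t_j}.
\label{eq:telescope}
\end{equation}
Since $2\Ch_k\Ch_l=\Ch_{k+l}+\Ch_{|k-l|}$, the product $\Ch_{|S_j|}\prod_{i<j}p_i$ is a nonnegative combination, of total weight at most one, of polynomials $\Ch_k$ with $k\leq T_*+|S_j|$. For these $k$,
\[
H+k^2/s_j\leq H+16\big(T_*^2/u_j+Y_j\big)\leq C(KH2^j+Y_j).
\]
On the event $Y_j>n_j$ we have $H\leq Y_j/K$. Lemma~\ref{lem:row} and $\norm\PP_\infty=1$ therefore give
\[
\log\norm{\Ch_k(\PP)\PP^{t_j}}_\infty\leq C\big(K^{-1/w}n_j+H^{1/w}Y_j^b\big)\leq2CK^{-1/w}Y_j\leq Y_j/8,
\]
once $K$ is large. Hoeffding's inequality gives $\Pr(Y_j>y)\leq2e^{-y/2}$, and hence $\EE e^{Y_j/4}\leq3$. The $j$th term of Equation~\eqref{eq:telescope}, evaluated at $\PP$, has norm at most $\EE[e^{Y_j/8}\mathbf 1\{Y_j>n_j\}]\leq3e^{-n_j/8}$. Enlarging $K$ and using $H\geq1$,
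\[
\norm{\PP^t-p(\PP)}_\infty\leq3\sum_{j\geq1}\exp\big(-KH2^{bj}/8\big)\leq e^{-H}\leq\eps.
\]

For $\mat K_m$, choose an integer $m'\geq m$ with $m'=O(m)$ and $\Pr(N_m>m')\leq\eps/2$. Approximate each $\PP^t$ with $t\leq m'$ to accuracy $\eps/2$, and sum with weights $\Pr(N_m=t)$. The error is at most $\eps$. Under growth $\Phi$, the ratio $m/H_m=(r_m/\Phi(r_m))^w$ is nondecreasing. Thus $H_{m'}=O(H_m)$ in both geometries, and the degree is $O(\sqrt{mH_m})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
Let $a$ be a row of the filter and $\mu$ the same row of $\mat K_m$. Then $\sum_u\big||a_u|-\mu_u\big|\leq\eps$ and $|A_v-1|\leq\eps$. Hence $|a|/A_v$ is within total variation $\eps$ of $\mu$. Grouping nodes by distance preserves this bound, which gives the quantile inequalities. For restart diffusion, use $m'=\lceil(1-\beta)^{-1}\log(2/\eps)\rceil$ and $H_{m'}=1$ in the preceding proof.
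\end{proof}

\subsection{Slow trees with traps}
\label{app:construction}

\paragraph{The base graph.}
For $d_f\geq1$ and $2\leq w\leq d_f+1$, there is an infinite graph with balls of volume $\Theta(r^{d_f})$ and two-sided sub-Gaussian heat-kernel estimates of walk dimension $w$; see \cite[Theorem~2]{barlow} and \cite[Theorem~3.1]{gt}. Its degrees are bounded, and its edge weights are bounded above and below. Let $\set Y$ be such a graph with $d_f=w+1$, taking $\set Y=\ZZ^3$ when $w=2$. Fix a root $o$, and let $\mat Q$ be the walk on $\set Y$ with holding probability $1/2$. We use the following standard consequences. The graph is transient. Its walk and $\mat Q$ satisfy Equation~\eqref{eq:transport} with $h=\infty$. Uniformly in $x$, $y$ and $t\geq1$,
\begin{equation}
(\mat Q^t)_{xy}\leq Ct^{-d_f/w},\qquad(\mat Q^t)_{xx}\geq ct^{-d_f/w}.
\label{eq:base}
\end{equation}

\paragraph{The pieces.}
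For edge weights $c_{xy}$, let $\Lap f(x)=\sum_yc_{xy}(f(x)-f(y))$. Given integers $n,L\geq1$ and $\delta\in(0,1]$, define $\set X_{n,L,\delta}$ as follows. Start with the ball of radius $n$ in the $3$-regular tree, and call its nodes \emph{junctions}. Replace each edge by a path of $L$ edges of weight one. Give each junction its own copy of $\set Y$, called its \emph{trap}, and join the junction to the root of this copy by an edge of weight $\delta/L$. The same construction on the whole tree gives $\set X_{\infty,L,\delta}$.

Let $d_*$ bound the weighted degrees of all these graphs, and put $c_0=\min\{1/100,1/(4d_*)\}$. Call $(n,L)$ \emph{admissible} if $n\leq\Phi(nL)$. A \emph{piece} is one of the following graphs, with transition matrix $\Id-\gamma\Lap$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $\set Y$, with a rational $\gamma\in(0,c_0]$;
\item $\set X_{n,L,\delta}$, with $(n,L)$ admissible, $\delta$ rational and $\gamma=c_0L^{2-w}\delta^w$.
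\end{enumerate}
Every piece is transient, and its holding probabilities are at least $3/4$.

\paragraph{Joining the pieces.}
List the pieces so that each occurs infinitely often. Choose a node $x_i$ in the $i$th piece, and let $G_i\in[1,\infty)$ be the expected total time that the walk of this piece, started at $x_i$, spends at $x_i$. Join $x_i$ to $x_{i+1}$ with transition probability $\eta_i>0$ in each direction, taken from the holding probabilities. With $\eta_0=0$, choose these numbers so that $\eta_i\to0$ and $(\eta_{i-1}+\eta_i)G_i\leq1/20$. This gives a connected graph $\set F$ with a symmetric stochastic matrix $\PP_{\set F}$.

Finally, let $\set G$ be the strong product of $\set Y$ and $\set F$, whose distance is the maximum of the two coordinate distances. Put $\PP=\mat Q\otimes\PP_{\set F}$. The degrees are bounded, and the reversing measure is bounded above and below.

\begin{lemma}[Growth and transport]
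\label{lem:geometry}
The pair $(\set G,\PP)$ has growth $\Phi$ and satisfies Equation~\eqref{eq:transport} with $h=\infty$.
\end{lemma}

\begin{proof}
\emph{Growth.} Call a junction together with its trap and incident paths a cell. A ball of radius $r\geq1$ in $\set X_{n,L,\delta}$ meets at most $C2^{\min\{n,r/L\}}$ cells and has at most $Cr^{d_f}$ nodes in each. Admissibility gives $\min\{n,r/L\}\leq\Phi(r)$, by concavity for $r\leq nL$ and by monotonicity for $r\geq nL$. A ball in $\set F$ meets at most $2r+1$ pieces. Hence a ball in $\set G$ has at most $Cr^{2d_f+1}2^{\Phi(r)}\leq e^{C\Phi(r)}$ nodes.

\emph{Transport.} The $\set Y$ coordinate satisfies both bounds in Equation~\eqref{eq:transport}. By Lemma~\ref{lem:tails}, it remains to prove Equation~\eqref{eq:onequantile} for $\PP_{\set F}$. Couple its walk with the walk in the starting piece until a joining edge is crossed. The probability that this ever happens is at most $1/20$. It therefore suffices to bound the displacement in an isolated piece by $Ct^{1/w}$, with failure probability $1/10$. For type~(a), deleting the holding steps leaves at most $t$ steps of the walk on $\set Y$, and Lemma~\ref{lem:tails} applies.

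Consider type~(b). By transience, a walk entering a trap stays there forever with probability at least some $p_0>0$ that depends only on $\set Y$. The expected number of sojourns in traps is thus at most $1+1/p_0$. With holding steps deleted, each sojourn is a stopped walk on $\set Y$. By Lemma~\ref{lem:tails} and the strong Markov property, with probability at least $19/20$ no sojourn moves more than $Ct^{1/w}$ within its first $t$ steps. It remains to control the projection $\bar Z$ that collapses each trap to its junction.

Suppose that $t>(L/\delta)^w$. From a junction, the walk enters the trap before reaching another junction with probability at least $(\delta/L)/(\delta/L+3/L)\geq\delta/4$. The total number $N$ of moves between distinct junctions therefore has mean at most $4/(p_0\delta)$. The projection stays within $(N+2)L$ of its start. By Markov's inequality, this is at most $CL/\delta\leq Ct^{1/w}$ with probability at least $19/20$.

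Suppose that $t\leq(L/\delta)^w$, and let $r=\min\{L,\lceil t^{1/w}\rceil\}$. With $y=t(\delta/L)^w\leq1$, we have $\gamma t=c_0L^2y\leq c_0L^2y^{2/w}\leq c_0r^2$. Until it hits a junction, $\bar Z$ is a symmetric walk on a path with step variance $2\gamma$. It moves distance $r$ during this stage and by time $t$ with probability at most $2\gamma t/r^2$. After it first hits a junction $u$, the process $d(u,\bar Z)^2$ has drift at most $3\gamma$ until the distance reaches $L$. Optional stopping bounds the probability of reaching distance $r$ within $t$ further steps by $3\gamma t/r^2$. The displacement thus exceeds $2r$ with probability at most $5c_0\leq1/20$.
\end{proof}

If $f$ is a power series with absolutely summable coefficients, then for every piece
\begin{equation}
\norm{f(\Id-\gamma\Lap)}_\infty\leq\norm{f(\PP_{\set F})}_\infty\leq\norm{f(\PP)}_\infty.
\label{eq:domination}
\end{equation}
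For the first inequality, follow a fixed node through the infinitely many copies of its piece. In the $i$th position, its rows of $\PP_{\set F}^t$ and $(\Id-\gamma\Lap)^t$ differ in absolute sum by at most $2\min\{1,t(\eta_{i-1}+\eta_i)\}$, and dominated convergence applies. For the second, apply $f(\PP)$ to functions of the $\set F$ coordinate alone.

\subsection{Bounded influence limits the slope of a filter}
\label{app:slope}

Let $M=(3L^2-L)/2$, so that $L^2\leq M\leq3L^2/2$.

\begin{lemma}[Complex eigenvalues]
\label{lem:eigen}
There is $\delta_0\in(0,1/8]$ with the following property. For $L\geq1$, $0<\delta\leq\delta_0$ and $y=\pm\delta^{2/3}$, the Laplacian of $\set X_{\infty,L,\delta}$ has a nonzero bounded eigenfunction with eigenvalue $\lambda=(2\delta+iy)/M$. If $\set Y=\ZZ^3$, the same holds whenever $0<|y|\leq\delta^{2/3}$.
\end{lemma}

\begin{proof}
Let $G=(\Lap_{\set Y}-\lambda)^{-1}\mathbf 1_o$. It is square-summable and hence bounded. We first check that $|G(o)|\leq C$. Let $\nu$ be the spectral measure of $\Lap_{\set Y}$ at $o$. If $|y|=\delta^{2/3}$, then $|\arg\lambda|\geq\pi/4$, so $|G(o)|\leq\sqrt2\int s^{-1}d\nu(s)$. This integral is finite by transience. For $\ZZ^3$ and any $y>0$,
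\[
G(o)=i\int_0^\infty e^{it(\lambda-6)}J_0(2t)^3\,dt,
\]
which is uniformly bounded because the Bessel function satisfies $|J_0(t)|\leq C(1+t)^{-1/2}$. Negative $y$ follow by conjugation.

Put $\kappa=\delta/L$ and $\Sigma=\kappa/(1+\kappa G(o))$. Write $\lambda=2-2\cos\zeta$ with $\zeta^2=\lambda(1+O(|\lambda|))$. For small $\delta_0$, the number $L\zeta$ is small and nonzero. Given a bounded function $f$ on the junctions, extend it to the trap of $u$ as $\Sigma f(u)G$. At the $j$th node of the path from $u$ to $u'$, give it the value
\[
\frac{f(u)\sin((L-j)\zeta)+f(u')\sin(j\zeta)}{\sin(L\zeta)}.
\]
The extension is bounded. It satisfies $\Lap f=\lambda f$ inside the paths, and also throughout the traps because $\kappa(1-\Sigma G(o))=\Sigma$. At a junction $u$, the trap edge contributes $\Sigma f(u)$ to $\Lap f(u)$, and the path towards $u'$ contributes
\[
\frac\lambda2f(u)-\frac{\sin\zeta}{\sin(L\zeta)}\big(f(u')-f(u)\cos(L\zeta)\big).
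\]
The eigenvalue equation at $u$ is therefore
\begin{equation}
\sum_{u'\sim u}f(u')=\mu f(u),\qquad
\mu=3\cos(L\zeta)+\frac{\sin(L\zeta)}{\sin\zeta}\Big(\frac\lambda2+\Sigma\Big).
\label{eq:junction}
\end{equation}
Since $L^2|\lambda|\leq2\delta^{2/3}$, the following expansions are uniform in $L$:
\[
\cos(L\zeta)=1-\tfrac12L^2\lambda+O(\delta^{4/3}),\qquad
\frac{\sin(L\zeta)}{\sin\zeta}=L\big(1+O(\delta^{2/3})\big),\qquad
L\Sigma=\delta+O(\delta^2).
\]
Hence $3-\mu=M\lambda-\delta+O(\delta^{4/3})=\delta+iy+O(\delta^{4/3})$. For small $\delta_0$,
\[
(\re\mu/3)^2+(\im\mu)^2=1-\tfrac23\delta+O(\delta^{4/3})<1.
\]
The map $z\mapsto2z+1/z$ sends the circle $|z|=\rho\geq1$ to the ellipse with semi-axes $2\rho+1/\rho\geq3$ and $2\rho-1/\rho\geq1$. Both roots of $2z^2-\mu z+1$ thus lie in the open unit disk. The sequence defined by $f_0=1$, $f_1=\mu/3$ and $2f_{j+1}+f_{j-1}=\mu f_j$ is therefore bounded. As a radial function on the tree, it solves Equation~\eqref{eq:junction}.
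\end{proof}

\begin{lemma}[Growth of a filter near $1$]
\label{lem:slope}
There are constants $c,C,C_1$ with the following property. Suppose that $\deg p\leq T$, that $\norm{p(\PP_{\set F})}_\infty\leq2$, and that $(n,L)$ is admissible with $n\geq C_1(1+TL^{-w/2})$. Then
\[
|p(1-\xi)|\leq4\exp\big(CTL^{w/2}|\xi|\big)\qquad(\xi\in\mathbb C,\ |\xi|\leq cL^{-w}).
\]
\end{lemma}

\begin{proof}
\emph{A real interval.} Let $\lambda_*>0$ be the largest point of the $\ell^2$ spectrum of $\Lap_{\set Y}$. Equation~\eqref{eq:domination} for pieces of type~(a), the Schur test and continuity give $|p|\leq2$ on $[1-c_0\lambda_*,1]$. The Bernstein--Walsh inequality~\cite{ransford} states that a polynomial of degree at most $T$, bounded by one on $[-1,1]$, is bounded at $z$ by $\max_\pm|z\pm\sqrt{z^2-1}|^T$. After rescaling, it gives
\begin{equation}
|p(1-\xi)|\leq2\exp\big(CT\sqrt{|\xi|}\big)\qquad(\xi\in\mathbb C).
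\label{eq:BW}
\end{equation}

\emph{A complex curve.} Write $p(1-\xi)=\sum_jc_j\xi^j$ and put $\varrho=L^{2-w}$. Cauchy's estimate gives $|c_j|\leq2\exp(CTL^{1-w/2})\varrho^{-j}$. For large $C_1$,
\begin{equation}
\sum_{j\geq(n-1)L}|c_j|(\varrho/2)^j\leq4\exp\big(CTL^{1-w/2}\big)\,2^{-(n-1)L}\leq1.
\label{eq:taylor}
\end{equation}
Let $\tilde p(\xi)=\sum_{j<(n-1)L}c_j\xi^j$, and fix a rational $\delta\leq\delta_0$. On both $\set X_{n,L,\delta}$ and $\set X_{\infty,L,\delta}$ we have $\norm{\gamma\Lap}_\infty\leq\varrho/2$. Equations~\eqref{eq:domination} and~\eqref{eq:taylor} give $\norm{\tilde p(\gamma\Lap)}_\infty\leq3$ on $\set X_{n,L,\delta}$.

The same bound holds on $\set X_{\infty,L,\delta}$. Indeed, an automorphism moves any node into the central cell, which is at distance $(n-1)L$ from the junctions at level $n$. Rows of $\tilde p(\gamma\Lap)$ indexed by that cell agree in the two graphs. For $\lambda$ as in Lemma~\ref{lem:eigen}, we conclude that $|\tilde p(\gamma\lambda)|\leq3$ and $|\gamma\lambda|\leq\varrho/2$. Equation~\eqref{eq:taylor} now gives $|p(1-\gamma\lambda)|\leq4$. Put $g=c_0L^{2-w}/M=\Theta(L^{-w})$. By continuity in $\delta$,
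\begin{equation}
|p(1-gs)|\leq4\qquad\text{for }s=\delta^w(2\delta+iy),\quad0\leq\delta\leq\delta_0,
\label{eq:curve}
\end{equation}
with $y$ as in Lemma~\ref{lem:eigen}. The choices $y=\pm\delta^{2/3}$ trace the curve $\re s=2|\im s|^{1+\alpha}$ near the origin, where $\alpha=1/(3w+2)$.

\emph{The maximum principle.} The function $U(s)=\log(|p(1-gs)|/4)$ is subharmonic. It is nonpositive on the curve, and at most $CT\sqrt g$ on the unit disk by Equation~\eqref{eq:BW}. The curve splits a small disk $|s|<\rho_0$ into a right part $\Omega_+$ and a left part $\Omega_-$. On these parts consider the harmonic functions
\[
\psi_+(s)=\re s,\qquad
\psi_-(s)=\re(-s)-\frac{3}{\sin(\alpha\pi/4)}\re\big((-s)^{1+\alpha}\big),
\]
using the principal branch. We claim that, for small $\rho_0$, each $\psi_\pm$ is positive on $\overline{\Omega_\pm}\setminus\{0\}$.

This is clear for $\psi_+$. On $\overline{\Omega_-}$, write $-s=\rho e^{i\varphi}$. Then $\cos\varphi\geq-2\rho^\alpha$, so $|\varphi|\leq2\pi/3$. Define $\varphi_1<\pi/2$ by $(1+\alpha)\varphi_1=\pi/2+\alpha\pi/4$. If $|\varphi|\leq\varphi_1$, then $\psi_-\geq\rho\cos\varphi_1-C\rho^{1+\alpha}>0$. Otherwise $\cos((1+\alpha)\varphi)\leq-\sin(\alpha\pi/4)$, and $\psi_-\geq-2\rho^{1+\alpha}+3\rho^{1+\alpha}>0$. This proves the claim.

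By compactness, $\psi_\pm\geq c$ on the circular part of $\partial\Omega_\pm$. Hence $U\leq CT\sqrt g\,\psi_\pm$ on all of $\partial\Omega_\pm$, and the maximum principle extends this to $\Omega_\pm$. Since $\psi_\pm(s)\leq C|s|$, we obtain $U(s)\leq CT\sqrt g\,|s|$ for $|s|\leq\rho_0$. Substituting $\xi=gs$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:lower}

Let $f_m(x)=\EE x^{N_m}$ and $\eta=(1-2\eps)/4$. Choose $K$ with $e^{-Ka_\eta}\leq\eta$. Then $f_m(1)=1$, and $f_m(1-K/m)\leq2\eta$ for large $m$. Consequently, if $|p-f_m|\leq\eps$ on a fixed interval $[1-c,1]$, then for large $m$
\begin{equation}
p(1)-p(1-K/m)\geq\tfrac12-\eps.
\label{eq:drop}
\end{equation}

\begin{proof}[Proof for growth $\Phi$]
Use the graph of Lemma~\ref{lem:geometry}, and suppose that $p$ has degree $T$ and $\norm{p(\PP)-\mat K_m}_\infty\leq\eps$. Equation~\eqref{eq:domination} gives $\norm{p(\PP_{\set F})}_\infty\leq2$. Applied to $p-f_m$ and pieces of type~(a), it also gives $|p-f_m|\leq\eps$ on $[1-c_0\lambda_*,1]$. Thus Equation~\eqref{eq:drop} holds.

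Choose $n=\lfloor H_m\rfloor$ and $L=\lceil r_m/H_m\rceil$. This pair is admissible, since concavity gives $\Phi(nL)\geq\Phi(nr_m/H_m)\geq n$. We have $r_m/H_m\geq1$ and $n\to\infty$. By Equation~\eqref{eq:Hm},
\[
m=\Theta(nL^w),\qquad\sqrt{mH_m}=\Theta(nL^{w/2}).
\]
Suppose that $T\leq\theta nL^{w/2}$ for a constant $\theta\leq\min\{1/(2C_1),1/K\}$. For large $m$, Lemma~\ref{lem:slope} applies, and its disk contains the disk $|\xi|\leq1/(\theta m)$. Since $TL^{w/2}\leq C\theta m$, we have $|p(1-\xi)|\leq C$ on the smaller disk, with $C$ independent of $\theta$. The Schwarz lemma gives $|p(1)-p(1-K/m)|\leq2CK\theta$. For small $\theta$, this contradicts Equation~\eqref{eq:drop}. Hence $T=\Omega(\sqrt{mH_m})$.
\end{proof}

\begin{proof}[Proof for regular geometry]
We alter the holding probabilities on $\set Y$ so that the $\ell^2$ spectrum contains an interval $[1-c,1]$. This suffices. The Schur test then gives Equation~\eqref{eq:drop} and $|p|\leq2$ on that interval. Markov's polynomial inequality gives $|p'|\leq CT^2$ there, so $T=\Omega(\sqrt m)$.

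Let $\nu_x$ be the spectral probability measure of $\Id-\mat Q$ at $x$, which is supported in $[0,1]$. Put $D=d_f/w>1$. For a large constant $A$ and small $\xi>0$, choose an even $t$ within a factor two of $1/(\sqrt A\,\xi)$. Equation~\eqref{eq:base} gives
\[
\nu_x([0,\xi])\leq C(\mat Q^{\lceil1/\xi\rceil})_{xx}\leq CA^{-D/2}t^{-D},
\qquad
\int_{(A\xi,1]}(1-\lambda)^t\,d\nu_x\leq e^{-A\xi t/2}(\mat Q^{t/2})_{xx}\leq Ce^{-\sqrt A/4}t^{-D}.
\]
Comparison with $(\mat Q^t)_{xx}\geq ct^{-D}$ shows that $\inf_x\nu_x([\xi,A\xi])>0$, once $A$ is fixed large enough. The spectral projection onto $[\xi,A\xi]$ thus has infinite trace, so this interval meets the essential spectrum.

List the small positive rationals as $\xi_1,\xi_2,\ldots$, each infinitely often, and choose $\lambda_i\in[\xi_i,A\xi_i]$ in the essential spectrum. By Weyl's criterion, there are finitely supported unit vectors $\phi_i$, with supports at mutual distance at least three, such that $\norm{(\Id-\mat Q-\lambda_i)\phi_i}_2\to0$. Define $\gamma(x)=\xi_i/\lambda_i$ within distance one of the support of $\phi_i$, and $\gamma(x)=1$ elsewhere. Set $\PP=\Id-\gamma(\Id-\mat Q)$. Since $1/A\leq\gamma\leq1$, this lazy chain is reversible for the comparable measure $\pi/\gamma$. Also $\norm{(\Id-\PP-\xi_i)\phi_i}_2\to0$, so its spectrum contains an interval $[1-c,1]$.

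It remains to check the assumptions. The chains $\PP$ and $\mat Q$ have the same Dirichlet form $\mathcal E$. By Varopoulos' theorem~\cite{varopoulos}, for $D>1$ a uniform heat-kernel bound $O(t^{-D})$ is equivalent to the inequality $\norm f_{2D/(D-1)}^2\leq C\mathcal E(f,f)$ for finitely supported $f$. Hence $(\PP^t)_{xy}\leq Ct^{-D}$. Together with $V(x,r)=\Theta(r^{d_f})$, this gives Equation~\eqref{eq:regular} and the lower bound in Equation~\eqref{eq:transport}. The upper bound follows from Lemma~\ref{lem:tails}, because the walk of $\PP$ is a delayed walk of $\mat Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}
\label{app:range}

\begin{proof}
Construct $\set F$ with $w=2$, $\Phi(r)=r$ and $\set Y=\ZZ^3$. Let $\mat W$ be the lazy walk on $\ZZ$ with Fourier symbol $1-c_2(1-\cos\theta)$, where $c_2=c_0\delta_0^3/2$. Take $\PP=\mat W\otimes\PP_{\set F}$ on the strong product of $\ZZ$ and $\set F$. This matrix is symmetric, and the proofs of Lemma~\ref{lem:geometry} and Equation~\eqref{eq:domination} apply unchanged.

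Rescale $p$ so that $\sup_vA_v=1$, and hence $\inf_vA_v\geq1/\Lambda$. The pair $(n,1)$ is admissible for every $n$, so Lemma~\ref{lem:slope} applies with $L=1$ and $g=c_0$. It bounds $p(1-\xi)$ by a constant for $|\xi|\leq c/T$. Because $\set Y=\ZZ^3$, Equation~\eqref{eq:curve} and continuity also give $|p(1-\xi)|\leq4$ on the triangle $|\im\xi|\leq\re\xi\leq4c_2$. Cauchy's estimate in the disk and in the triangle yields
\[
|p'(1-\xi)|\leq C\min\{T,1/\xi\}\qquad(0<\xi\leq2c_2).
\]
The symbol $\sigma(\theta)=p(1-c_2(1-\cos\theta))$ therefore satisfies $|\sigma'(\theta)|\leq C\min\{T|\theta|,1/|\theta|\}$ on $[-\pi,\pi]$, and $\int|\sigma'|^2\leq C\sqrt T$. Its Fourier coefficients are the entries $p(\mat W)_{0j}$. Cauchy--Schwarz and Parseval's identity give, for integers $r\geq1$,
\[
\sum_{|j|>r}|p(\mat W)_{0j}|\leq\Big(\frac2r\Big)^{1/2}\Big(\sum_jj^2|p(\mat W)_{0j}|^2\Big)^{1/2}\leq CT^{1/4}r^{-1/2}.
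\]
For some $r\leq C\Lambda^2(1-q)^{-2}\sqrt T$, this is at most $(1-q)/(2\Lambda)$.

Pieces of type~(a) contain nodes $y_i$ whose holding probabilities in $\set F$ tend to one. At $v_i=(0,y_i)$, the row of $p(\PP)$ differs by $o(1)$ in absolute sum from the row of $p(\mat W)$ placed on $\ZZ\times\{y_i\}$. For large $i$, the influence outside $B(v_i,r)$ is thus at most $(1-q)/\Lambda\leq(1-q)A_{v_i}$. Hence $R_q(p(\PP);v_i)\leq r$. The final assertion follows because $R_q(\mat K_m;v)=\Theta(\sqrt m)$ uniformly in $v$, by~\cite[Theorem~3]{bianchi}.
\end{proof}

\end{document}
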